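# Deterministic Bounded-Time Max-Consensus from Any Initial State Takes log log Δ ± O(1) Bits per Message in Anonymous Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the agents of an anonymous network must transmit in order to recover the maximum of their inputs after a change. We consider deterministic, time-invariant, synchronous protocols on connected undirected graphs, in which each agent broadcasts one message per step and perceives the set of messages sent by its neighbors. The inputs belong to a fixed finite set. Once the graph and the inputs stop changing, the agents must find the maximum from any initial state, within a time that is bounded over all networks of diameter at most $\Delta$. We prove that $\Theta(\log\Delta)$ distinct messages, i.e., $\log_2\log_2\Delta\pm O(1)$ bits per message, are necessary and sufficient. The lower bound holds even if the agents have unlimited memory. In particular, no protocol of this kind with a fixed finite alphabet has a convergence time bounded by a function of the diameter. The proof applies the Lefschetz trace formula to a space of executions. The matching protocol uses the value of $\Delta$ and converges in $O(\Delta^2)$ steps.

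## I. Introduction

Agreeing on the largest of a set of local values is a basic task in multi-agent systems. If the agents start together and nothing changes, flooding solves it, and binary values require one-bit messages. The task is harder when values change and agents join or leave. An old maximum must then be forgotten, but no agent can restart the whole network. A dynamic max-consensus protocol should therefore converge from whatever state the last change has left behind.

Deplano, Franceschelli and Giua [1] gave two such protocols. Their exact protocol (EDMC) broadcasts $\Delta+1$ values per step, where $\Delta$ bounds the diameter. Their approximate protocol (ADMC) broadcasts one value, but it needs a resolution of order $1/\Delta$ to distinguish the inputs 0 and 1. Both converge in a time that does not depend on the number of agents, and in both the messages grow with $\Delta$. This paper asks whether such growth is necessary, and what its smallest possible rate is.

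**Literature review.** Max-consensus with arrivals and departures was studied under gossip interactions in [2]. The dynamic protocols in [3], [4] exchange real numbers. Parzych and Daymude [5] detect a changing signal in a switching network of $n$ agents with $O(\log n)$ bits.

Messages of constant size are known to suffice for related tasks under other assumptions. The max-tracking automaton of Hendrickx, Olshevsky and Tsitsiklis [6] and the self-stabilizing automata of Itkis and Levin [7] can point to individual neighbors. The spanning tree construction in [8] relies on a unique root. The clock synchronization protocol with beeps in [9] recovers in a time that grows with $n$.

The closest lower bounds concern memory. They apply to protocols that come to rest [10], to leader election [11], and to clock synchronization [9], [12]. They leave open whether an agent with a large memory could spread its information over many short messages. We know of no earlier nonconstant lower bound on the message size for the problem studied here, and of no earlier solution with $o(\log\Delta)$ bits per message.

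Our protocol borrows two ideas. From the unison algorithm of Emek and Keren [13] it takes the repair of an inconsistent edge by moving both endpoints in one direction, without damaging consistent edges. From the trains of Blin, Gay and Ziccardi [14] it takes the transmission of a counter as pairs (position, bit). Our lower bound belongs to the topological approach to distributed computing [15]. It uses the fixed point theory of partially ordered sets [16] and Quillen's spectral sequence [17].

**Main contribution.** For deterministic time-invariant protocols in which agents perceive only the set of their neighbors' messages, we prove the following.

1. A protocol with $K$ distinct messages, started from arbitrary states, cannot have a bounded convergence time on the networks of diameter less than $K4^{K+2}$. This holds for binary inputs and for any amount of memory. It extends to agents with unique identifiers from an infinite set, and a similar bound holds for clock synchronization.
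2. For inputs in $\{0,\dots,M\}$ and diameter at most $\Delta$, a protocol with $12\lceil\log_2(M(\Delta+1)+1)\rceil$ distinct messages finds the exact maximum, from any state, within $O(M^2\Delta^2)$ steps of the last change.

For fixed $M$, these results determine the optimal number of bits per message up to an additive constant.

## II. Anonymous Multi-Agent Systems

At time $k\in\mathbb N$ the agents are the nodes of a finite undirected graph $\mathcal G_k=(V_k,E_k)$. Agent $i$ has neighbors $\mathcal N^i_k$, an input $u^i_k\in\{0,\dots,M\}$ with $M\ge1$, and a state $q^i_k\in Q$. The nonempty set $Q$ may be infinite.

A *protocol* consists of a finite alphabet $\Sigma$ and three maps $h,f,o$, common to all agents and all times. They define the message $a^i_k\in\Sigma$, the heard set $S^i_k\subseteq\Sigma$, the next state, and the output $y^i_k\in\mathbb R$:

$$
\begin{aligned}
a^i_k&=h(q^i_k,u^i_k), & S^i_k&=\{a^j_k: j\in\mathcal N^i_k\},\\
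q^i_{k+1}&=f(q^i_k,S^i_k,u^i_k), & y^i_k&=o(q^i_k,u^i_k).
\end{aligned}\tag{1}
$$

We write $K=|\Sigma|$, so a message has $\log_2K$ bits. An agent learns neither who sent a message nor how many neighbors sent it. This is the set-broadcast model of [18]. It contains the beeping model, with $K=2$, and it contains the protocols of [1] once their values are quantized. Any clock that an agent keeps is part of its state.

## III. Problem Statement

Let $\bar u_k=\max_iu^i_k$. The tracking error is

$$
e_k=\max_{i\in V_k}|y^i_k-\bar u_k| .
$$

We study the recovery that follows a change, and we call the time of that change $k=0$. Nothing is assumed about the earlier evolution.

**Assumption 1.** From time 0 on, the graph and the inputs are constant, and the graph is connected. ∎

By causality, a guarantee obtained under Assumption 1 holds in an open network until its next change.

**Problem 1.** Given $\Delta\ge1$ and $M$, find a protocol (1) and a time $T$ with the following property. Under Assumption 1, for every graph of diameter at most $\Delta$, all inputs and all initial states,

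$$
e_k<\tfrac12\qquad\text{for all }k\ge T. \tag{2}
$$

The protocol and $T$ may depend arbitrarily on $\Delta$ and $M$. ∎

Condition (2) says that rounding the output gives the exact maximum. We denote by $K^*(\Delta,M)$ the smallest alphabet size with which Problem 1 can be solved.

The absence of a common clock is essential. With one, the agents could restart a flooding every $\Delta+1$ steps, and one bit would suffice for binary inputs.

## IV. A Lower Bound for All Protocols

**Theorem 1 (Indistinguishable Networks).** *Consider any protocol (1) with $K$ messages and any integer $r\ge1$. There exist two connected networks $\mathcal H_0$ and $\mathcal H_1$, with constant inputs and suitable initial states, such that:*

1. *both have diameter less than $K4^{K+2}$ and at most $4^{K(r+2)}$ agents;*
2. *the largest input is 0 in $\mathcal H_0$ and is 1 in $\mathcal H_1$;*
3. *an agent of $\mathcal H_0$ and an agent of $\mathcal H_1$, both with input 0, have the same states at times $0,\dots,r$;*
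4. *$\mathcal H_0$ contains a nonempty set of agents whose set of messages is the same at all times $0,\dots,r-1$.*

*Proof.* See the Appendix. ∎

The bound on the diameter does not depend on $r$. The idea is as follows. Suppose that a group of agents transmits a long code, and that every phase of the code is represented in the group. A common neighbor then hears the same set at each step, and learns only a subset of $\Sigma$. Along a long sequence of such groups these subsets must repeat. The sequence can then be closed into a loop that leaves out the agents with input 1.

The difficulty is that links are bidirectional, so a listener can answer and try to synchronize the group. We must find groups that remain stationary in spite of all the answers they receive, including answers influenced by groups farther along the sequence. A fixed point argument provides them.

**Corollary 1 (Alphabet and Convergence Time).** *Every protocol that solves Problem 1 satisfies $K4^{K+2}>\Delta$. Moreover, consider any protocol (1) and any $n\ge4^{3K}$. On some connected network with at most $n$ agents and diameter less than $K4^{K+2}$, some constant inputs and initial states give*

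$$
e_k\ge\tfrac12\qquad\text{at }k=\Big\lfloor\frac{\log_2n}{2K}\Big\rfloor-2 .
$$

*Proof.* The two agents in item 3 have the same output at time $r$. Hence $e_r\ge\frac12$ in one of the two networks. Take $r=\max\{T,1\}$ for the first claim, and take $r$ equal to the displayed time for the second. ∎

Thus a fixed alphabet forces a worst-case recovery time $\Omega(\log n)$, already on networks of constant diameter.

**Corollary 2 (Identifiers).** *The bound $K4^{K+2}>\Delta$ remains necessary if $h,f,o$ may depend on an incorruptible identifier, provided that (2) must hold for all assignments of distinct identifiers from an infinite set.*

*Proof.* The construction of the two graphs uses the protocol only through its sets of *records* of length at most $r+1$, defined in the Appendix. There are finitely many possibilities for these sets, so infinitely many identifiers have the same ones. Carry out the construction with these common sets. Give distinct records distinct identifiers from this infinite family, and choose each witness state for the corresponding identifier. ∎

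**Corollary 3 (Clock Synchronization).** *Let the outputs be clocks modulo $P\ge2$. Suppose that, from any initial state and within a bounded time on all connected graphs of diameter at most $\Delta$, the clocks become equal and then advance by one at each step. Then $2K4^{2K+2}>\Delta$.*

*Proof.* Append to every message a bit, ignored by the receivers, that tells whether the sender's clock is zero. Apply Theorem 1 to this protocol, which has $2K$ messages. After synchronization the appended bits all equal 1 at some times and all equal 0 at others. If $2K4^{2K+2}\le\Delta$, this contradicts item 4 for large $r$. ∎

## V. A Protocol with an Optimal Alphabet

Each agent keeps an integer *level*, which plays the role of the ADMC state of [1], and transmits it one bit at a time. From the union of these transmissions an agent cannot in general reconstruct its neighbors' levels. It can, however, test whether they are all within one unit of its own. When they are, residues modulo 3 identify them.

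Set

$$
R=M(\Delta+1),\qquad w=\lceil\log_2(R+1)\rceil,\qquad v=(\Delta+1)u,
$$

where $u$ is the agent's input. The state consists of:

- a level $x\in\{0,\dots,R\}$;
- a flag $b\in\{0,1\}$, which is 0 whenever $x=R$;
- a timer $c\in\{0,\dots,2R+2w\}$;
- a position $\iota\in\{0,\dots,w-1\}$.

A *flagged* agent, i.e., one with $b=1$, has announced that it will raise its level.

Messages have the form $(\rho,\beta,\iota',\gamma)$. An agent at level $x$ assigns to such a message the *apparent level* $z\in\{x-1,x,x+1\}$ with $z\equiv\rho\pmod3$. The message is *inconsistent* if $z\notin\{0,\dots,R\}$ or if bit $\iota'$ of $z$ differs from $\gamma$. The agent evaluates two conditions.

- **Up:** $x<R$, and at least one of the following holds: $x<v$; some message is inconsistent; some message has $z=x+1$ and $\beta=1$.
- **Calm:** $x>v$, and no message is inconsistent, has $z=x+1$, or has both $z=x$ and $\beta=1$.

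---

**Protocol 1: Serial Dynamic Max-Consensus (SDMC)**

**Input:** bounds $\Delta$ and $M$. **Output:** $y=\lceil x/(\Delta+1)\rceil$.

At every step, each agent broadcasts $(x\bmod3,\ b,\ \iota,\ \text{bit }\iota\text{ of }x)$. It then sets $\iota\leftarrow(\iota+1)\bmod w$ and applies the first rule whose condition holds.

1. **$b=1$.** If $c\ge2x+w$, set $(x,b,c)\leftarrow(x+1,0,0)$. Otherwise increment $c$.
2. **Up.** Set $(b,c)\leftarrow(1,0)$.
3. **Calm.** If $c\ge2w$, set $(x,c)\leftarrow(x-1,0)$. Otherwise increment $c$.
4. **Otherwise,** set $c\leftarrow0$.

---

The waiting time in rule 1 increases with the level. A neighbor one level below therefore moves first, even if the waiting agent is unable to recognize it.

**Theorem 2 (SDMC Protocol: Convergence).** *Under Assumption 1, let the diameter be at most $\Delta$ and let the initial states be arbitrary. Then Protocol 1 achieves $e_k=0$ for all $k\ge T$, where $T=O(M^2\Delta^2)$. It uses $12w$ distinct messages and $O(\log R)$ bits of memory per agent.*

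*Proof.* See the Appendix. ∎

**Corollary 4 (Optimal Message Size).** *For fixed $M$ and $\Delta\to\infty$,*

$$
\big(\tfrac12-o(1)\big)\log_2\Delta\ \le\ K^*(\Delta,M)\ \le\ \big(12+o(1)\big)\log_2\Delta .
$$

*Hence $\log_2K^*(\Delta,M)=\log_2\log_2\Delta\pm O(1)$.*

*Proof.* Combine Corollary 1 and Theorem 2. ∎

Table I summarizes the results for binary inputs. In the ADMC row, the decrement is $1/(2\Delta+1)$ and the states are its multiples in $[0,1]$.

| Protocol | Bits per message | Convergence time |
|---|---|---|
| EDMC [1] | $\Delta+1$ | $O(\Delta)$ |
| ADMC [1], quantized | $\log_2\Delta+O(1)$ | $O(\Delta)$ |
| SDMC | $\log_2\log_2\Delta+O(1)$ | $O(\Delta^2)$ |
| Any protocol (1) | at least $\log_2\log_2\Delta-1-o(1)$ | any bound depending only on $\Delta$ |

*Table I. Solutions of Problem 1 for $M=1$.*

## VI. Conclusions

For deterministic protocols of the form (1) with finitely many input values, recovery from arbitrary states in a time bounded in terms of the diameter costs $\log_2\log_2\Delta\pm O(1)$ bits per message. This is exponentially fewer bits than a hop counter needs, but no amount of memory reduces it to a constant.

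The lower bound does not cover randomized protocols, agents that can count or distinguish their neighbors, or inputs with a unique maximizer. It also does not exclude finite-state protocols whose convergence time grows with the number of agents. We do not know whether the optimal alphabet is compatible with $O(\Delta)$ convergence time or with $O(\log\log\Delta)$ bits of memory.

## Appendix

### A. Proof of Theorem 1

#### Step 0: A trace formula

All posets are finite, and all maps between them preserve the order. The homology of a poset is the rational homology of its order complex. We use the standard fact that two maps which are pointwise comparable are homotopic.

Let $\pi,\sigma:P'\to P$, where $\pi$ is a homology isomorphism. Their Lefschetz number is

$$
\Lambda(\pi,\sigma)=\sum_l(-1)^l\operatorname{tr}\big(\sigma_*\pi_*^{-1}\mid H_l(P)\big).
$$

It equals 1 if $P$ has the homology of a point.

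**Lemma 1.** *Let $p:P\to B$, $p':P'\to B$ and $\pi:P'\to P$ satisfy $p\pi=p'$. Put $P_b=\{z:p(z)\le b\}$, and define $P'_b$ likewise. Suppose that $\pi:P'_b\to P_b$ is a homology isomorphism for every $b\in B$.*

*(a) Then $\pi:P'\to P$ is a homology isomorphism.*

*(b) Let also $\sigma:P'\to P$ and $g:B\to B$ satisfy $p\sigma=gp'$, and suppose $\Lambda(\pi,\sigma)\ne0$. Then there is $b$ with $g(b)=b$ for which the restrictions $\pi,\sigma:P'_b\to P_b$ have a nonzero Lefschetz number.*

*Proof.* We use the spectral sequence of [17]. Inside the tensor product of the simplicial chain complexes of $P$ and $B$, consider the double complex spanned by the pairs

$$
(z_0<\dots<z_l\,;\ b_0<\dots<b_k)\qquad\text{with }p(z_l)\le b_0 .
$$

For a fixed first entry, the second entries form the order complex of $\{b:b\ge p(z_l)\}$, which is a cone. Hence the total homology is naturally isomorphic to $H_*(P)$. Taking homology in the other direction first gives

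$$
E^1_{k,l}=\bigoplus_{b_0<\dots<b_k}H_l(P_{b_0})\ \Longrightarrow\ H_{k+l}(P).
$$

The same construction applies to $P'$. The pair $(\pi,\mathrm{id})$ induces an isomorphism on $E^1$, which proves (a).

The pair $(\sigma,g)$ also induces a map of spectral sequences. Composing it with the inverse of the previous map gives an endomorphism of the spectral sequence of $P$, from $E^1$ on. An alternating sum of traces is unchanged by passing to homology or to the quotients of an invariant filtration. So $\Lambda(\pi,\sigma)$ is the alternating trace on $E^1$.

The summand indexed by $(b_0,\dots,b_k)$ is sent to the one indexed by $(g(b_0),\dots,g(b_k))$, or to zero if this sequence has a repetition. Only sequences fixed by $g$ contribute to the trace. Each contributes $(-1)^k$ times the Lefschetz number of the restrictions to $P'_{b_0}$. One contribution must be nonzero, which proves (b). ∎

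#### Step 1: Records and systems of records

Put $L=4^K$ and $m=4L-2$. We use *layers* $0,\dots,m$. The input of layer $j$ is 1 if $j<2L$, and 0 otherwise.

A *record* of layer $j$ and length $t\ge0$ is a sequence

$$
\xi=(a_0,S_0,\dots,a_{t-1},S_{t-1},a_t)
$$

that has a *witness* state. This means that an agent with the input of layer $j$, started in that state and hearing $S_0,\dots,S_{t-1}$, sends $a_0,\dots,a_t$. We write $a_s(\xi)$ and $S_s(\xi)$ for the entries. Records of different layers are regarded as distinct.

There are finitely many records of each length, even if $Q$ is infinite. Every record can be prolonged with any prescribed $S_t\subseteq\Sigma$. Two maps send records of length $t+1$ to records of length $t$:

- the *truncation* $\pi$ deletes the last two entries;
- the *shift* $\sigma$ deletes the first two entries.

They act on sets of records, and on families of sets, by taking images.

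The following definitions refer to a fixed length $t$. Two records $\xi,\eta$ are *compatible* if $a_s(\xi)\in S_s(\eta)$ and $a_s(\eta)\in S_s(\xi)$ for all $s<t$. A *group* is a nonempty set $\tau$ of records of one layer. We put

$$
E_s(\tau)=\{a_s(\eta):\eta\in\tau\},\qquad Z_s(\tau)=\bigcap_{\eta\in\tau}S_s(\eta).
$$

A record $\xi$ *fits* $\tau$ if it is compatible with all members of $\tau$. Equivalently,

$$
E_s(\tau)\subseteq S_s(\xi)\quad\text{and}\quad a_s(\xi)\in Z_s(\tau)\qquad\text{for all }s<t. \tag{3}
$$

A group $\tilde\tau$ *dominates* $\tau$ if $E_s(\tilde\tau)=E_s(\tau)$ and $Z_s(\tilde\tau)\supseteq Z_s(\tau)$ for all $s<t$.

A *chain* is a nonempty family of groups of one layer that is totally ordered by inclusion. We add a formal layer $-1$ with the single chain $\{\emptyset\}$, where $E_s(\emptyset)=\emptyset$ and $Z_s(\emptyset)=\Sigma$.

Let $C$ be a chain of layer $j-1$, with $0\le j\le m$. Let $X_j,\dots,X_m$ be sets of records of the corresponding layers, possibly empty. For $\xi\in X_i$ we define:

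- its *parents*: if $i=j$, the members of the largest group of $C$ that $\xi$ fits; if $i>j$, the members of $X_{i-1}$ compatible with $\xi$;
- its *children*: the members of $X_{i+1}$ compatible with $\xi$, where $X_{m+1}=\emptyset$.

We call $(X_j,\dots,X_m)$ a *system below $C$* if two conditions hold.

**(S1)** Every member of $X_j$ fits some group of $C$. Every member of $X_i$ with $i>j$ has a parent.

**(S2)** For every record $\xi$ in the system and every $s<t$, each element of $S_s(\xi)$ equals $a_s(\eta)$ for some parent or child $\eta$ of $\xi$.

By compatibility, (S2) says that $S_s(\xi)$ is exactly the set of messages of the parents and children. A union of systems below $C$ is again one. Hence there is a largest system below $C$, which we denote by $(X_j(C),\dots,X_m(C))$.

**Lemma 2.** *Let $C$ be a chain of layer $j-1$.*

*(a) If every group of $C$ is dominated by a group of a chain $\tilde C$, then $X_i(C)\subseteq X_i(\tilde C)$ for $i\ge j$. In particular, this holds if $C\subseteq\tilde C$.*

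*(b) If $D$ is a chain of subsets of $X_j(C)$, then $X_i(D)\subseteq X_i(C)$ for $i>j$.*

*(c) If the length is positive, then $\pi X_i(C)\subseteq X_i(\pi C)$ and $\sigma X_i(C)\subseteq X_i(\sigma C)$ for $i\ge j$.*

*Proof.* (a) By (3), a record that fits a group also fits any group dominating it. The largest group of $\tilde C$ that the record fits therefore supplies all the messages that its former parents supplied.

(b) Add the sets $X_i(D)$ to the largest system below $C$. Every record keeps its former parents and children, so (S1) and (S2) hold. Maximality gives the claim.

(c) Both maps preserve compatibility. The images of the parents and children of a record are parents and children of its image, and they supply all the required messages. ∎

#### Step 2: Adding one time step

Let $C$ be a chain of layer $j-1$ and length $t$. An *extension* of $C$ is a chain $C^+=\{\tau^+:\tau\in C\}$ of length $t+1$ such that $\pi\tau^+=\tau$ and

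$$
a_t(\xi)\in Z_t(\tau^+)\qquad\text{whenever }\xi\in X_j(C)\text{ fits }\tau. \tag{4}
$$

For a chain of layer $m$, condition (4) is void. The chain $\{\emptyset\}$ is an extension of itself.

For each $\xi$ in the largest system below $C$, choose a prolongation $\xi^+$ with

$$
S_t(\xi^+)=\{a_t(\eta):\eta\text{ is a parent or child of }\xi\text{ in that system}\}. \tag{5}
$$

This choice depends on $C$, which will be clear from the context. For a chain $D$ of subsets of $X_j(C)$, let $D^+$ be obtained by replacing every $\xi$ with $\xi^+$.

**Lemma 3.** *Let $C^+$ be an extension of a chain $C$ of layer $j-1<m$.*

*(a) If $\xi\in X_i(C)$, then $\xi^+\in X_i(C^+)$.*

*(b) If $\zeta\in X_j(C^+)$, then $\pi\zeta\in X_j(C)$ and $S_t(\zeta)\subseteq S_t((\pi\zeta)^+)$.*

*(c) For every chain $D$ of subsets of $X_j(C)$, the chain $D^+$ is an extension of $D$.*

*Proof.* (a) By (5), compatible records in consecutive layers of the system have compatible prolongations. Let $\xi\in X_j(C)$ have parent group $\tau$. Then $\xi^+$ fits $\tau^+$, by (4) and (5). So the prolongations satisfy (S1), and they satisfy (S2) also at time $t$.

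(b) The first claim is Lemma 2(c). Each element of $S_t(\zeta)$ is sent at time $t$ by a parent or child $\eta$ of $\zeta$. Then $\pi\eta$ is a parent or child of $\pi\zeta$, and $a_t(\pi\eta)=a_t(\eta)$. Now apply (5).

(c) Let $j<m$, and let $\xi\in X_{j+1}(D)$ fit $\tau\in D$. By Lemma 2(b), $\xi\in X_{j+1}(C)$. Hence $\xi$ is a child of every $\eta\in\tau$ in the largest system below $C$. By (5), $a_t(\xi)\in S_t(\eta^+)$ for all these $\eta$, which is (4). ∎

#### Step 3: The poset of towers

For a chain $C$ of layer $j-1$, a *tower below $C$* is a tuple $(C_j,\dots,C_m)$ in which each $C_i$ is a chain of subsets of $X_i(C_{i-1})$, with $C_{j-1}=C$. We order towers componentwise, by inclusion of families, and call the resulting poset $\mathcal T(C)$. For a chain $C$ of layer $m$, we let $\mathcal T(C)$ be a single point. By Lemma 2(c), $\pi$ and $\sigma$ induce maps from $\mathcal T(C)$ to $\mathcal T(\pi C)$ and $\mathcal T(\sigma C)$, respectively.

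Fix a chain $C$ of layer $j-1<m$ and an extension $C^+$. Let $B$ be the poset of chains of subsets of $X_j(C)$. Put

$$
\begin{aligned}
P&=\mathcal T(C)=\{(D,z):D\in B,\ z\in\mathcal T(D)\},\\
P'&=\{(D^+,z):D\in B,\ z\in\mathcal T(D^+)\}\subseteq\mathcal T(C^+).
\end{aligned}\tag{6}
$$

The inclusion follows from Lemma 3(a). Both posets project onto the coordinate $D\in B$, and $\pi:P'\to P$ commutes with these projections.

By Lemma 2(a), replacing the first coordinate by $D$ defines a retraction of $P_D$ onto $\{D\}\times\mathcal T(D)$. This retraction is pointwise above the identity. The same argument applies to $P'_D$. Hence the inclusions

$$
\mathcal T(D)\hookrightarrow P_D,\qquad \mathcal T(D^+)\hookrightarrow P'_D \tag{7}
$$

are homotopy equivalences.

**Lemma 4.** *The inclusion $P'\hookrightarrow\mathcal T(C^+)$ is a homotopy equivalence.*

*Proof.* For $\zeta\in X_j(C^+)$ put $\kappa(\zeta)=(\pi\zeta)^+$. By Lemma 3, $\kappa$ maps $X_j(C^+)$ into itself. It leaves $a_0,\dots,a_t$ and $S_0,\dots,S_{t-1}$ unchanged, and it can only enlarge $S_t$. So both $\kappa\tau$ and $\tau\cup\kappa\tau$ dominate $\tau$, for every group $\tau\subseteq X_j(C^+)$.

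Call an inclusion-preserving map $\phi$ on these groups *admissible* if $\phi(\tau)$ always dominates $\tau$. By Lemma 2(a), an admissible map induces the self-map $(D,z)\mapsto(\phi D,z)$ of $\mathcal T(C^+)$. The map induced by $\kappa$ is a retraction onto $P'$. We show that it is homotopic to the identity.

Let $\phi_1,\phi_2$ be admissible, with $\phi_1(\tau)\subseteq\phi_2(\tau)$ for all $\tau$. Change $\phi_1$ into $\phi_2$ on one group at a time, treating larger groups first. Every intermediate map preserves inclusion and is admissible.

Two consecutive maps $\phi',\phi''$ differ on at most one group, and their values on it are nested. So $\phi'D\cup\phi''D$ is a chain for every chain $D$. The two induced maps are both below the map

$$
(D,z)\mapsto(\phi'D\cup\phi''D,\ z),
$$

and are therefore homotopic. Thus $\phi_1$ and $\phi_2$ induce homotopic maps. Apply this with $\phi_2(\tau)=\tau\cup\kappa\tau$, once with $\phi_1=\mathrm{id}$ and once with $\phi_1=\kappa$. ∎

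**Lemma 5.** *For every chain $C$ and every extension $C^+$, the map $\pi:\mathcal T(C^+)\to\mathcal T(C)$ is a homology isomorphism. Consequently, $\mathcal T(\{\emptyset\})$ has the homology of a point at every length.*

*Proof.* We use downward induction on the layer of $C$. For layer $m$, both posets are points. Otherwise, Lemma 3(c) and the induction hypothesis show that $\pi:\mathcal T(D^+)\to\mathcal T(D)$ is a homology isomorphism for every $D\in B$. By (7) and Lemma 1(a), so is $\pi:P'\to P$. Lemma 4 completes the induction.

At length 0, all records are compatible and (S2) is void. So $X_i(C)$ is always the nonempty set of all records of length 0 in layer $i$. Hence $\mathcal T(\{\emptyset\})$ is a product of posets, one for each layer. Each factor is the poset of chains of nonempty subsets of a nonempty set, and is contractible. The first claim carries the homology of a point to every length. ∎

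#### Step 4: A stationary tower

From now on, the length is $r$. A pair $(C,C^+)$, consisting of a chain and an extension, is *stationary* if $\sigma\tau^+=\tau$ for every $\tau\in C$. For such a pair, both $\pi$ and $\sigma$ map $\mathcal T(C^+)$ to $\mathcal T(C)$. By Lemma 5 they have a Lefschetz number, which we denote by $\Lambda(C,C^+)$.

**Lemma 6.** *There is a tower $(C_0,\dots,C_m)$ below $\{\emptyset\}$ such that, for every group $\tau$ of every $C_j$, the sets $E_s(\tau)$ and $Z_s(\tau)$ are the same for all $s<r$.*

*Proof.* The pair $(\{\emptyset\},\{\emptyset\})$ is stationary, and its Lefschetz number is 1 by Lemma 5.

Suppose that $(C,C^+)$ is stationary, belongs to layer $j-1<m$, and has $\Lambda(C,C^+)\ne0$. Use the notation (6). By Lemma 4, the restrictions $\pi,\sigma:P'\to P$ have the same Lefschetz number.

Define $g(D)=\sigma(D^+)$. By Lemmas 3(a) and 2(c), and since $\sigma C^+=C$, the map $g$ sends $B$ into $B$. It describes the action of $\sigma$ on the first coordinate of $P'$. The hypothesis of Lemma 1 was checked in the proof of Lemma 5. Lemma 1(b) therefore gives a chain $D$ with $g(D)=D$, for which the restrictions to $P'_D$ have a nonzero Lefschetz number.

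The map $\tau\mapsto\sigma\tau^+$ is an order-preserving surjection of the finite chain $D$ onto itself. It is therefore the identity, so $(D,D^+)$ is stationary. The inclusions (7) commute with $\pi$ and $\sigma$, so $\Lambda(D,D^+)\ne0$. Set $C_j=D$ and continue with the next layer.

Finally, $\sigma\tau^+=\tau=\pi\tau^+$ gives

$$
E_s(\tau)=E_{s+1}(\tau^+)=E_{s+1}(\tau)\qquad\text{for }s+1<r,
$$

and the same equalities hold for $Z_s$. ∎

#### Step 5: Closing the tower

Call the constant pair $(E,Z)$ of a group in this tower its *port*. Since $E\ne\emptyset$, there are fewer than $L$ possible ports. A single chain has at most $2K$ distinct ports. Indeed, along the chain the number $|E|+|\Sigma\setminus Z|$ lies between 1 and $2K$, and it increases whenever the port changes.

Call an even index $j$ *closable* if every port of $C_j$ is also a port of some $C_{j'}$ with $j'$ even and $j'>j$. An even index that is not closable is the last even index at which some port occurs. So fewer than $L$ even indices are not closable. Hence there are closable indices

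$$
j_1\in\{0,2,\dots,2L-2\},\qquad j_0\in\{2L,2L+2,\dots,m\}.
$$

Both are smaller than $m$, which is not closable.

For a closable $j$, we define a graph $\Gamma_j$. Its agents are the records in $X_{j+1}(C_j),\dots,X_m(C_j)$, each with the input of its layer. By repeated use of Lemma 2(b), they include all members of the groups of $C_{j+1},\dots,C_m$.

For each port of $C_j$, choose one *substitute* group having that port in some $C_{j'}$ with $j'\ge j+2$. The graph has two kinds of edges:

- edges between compatible records in consecutive layers;
- edges from each $\xi\in X_{j+1}(C_j)$ to all members of the substitute for the port of its parent group.

Fix one witness for every record, and start each agent in its witness state. We claim that each agent $\xi$ hears exactly $S_s(\xi)$ at every time $s<r$.

By induction on $s$, assume that all agents send their recorded messages at time $s$. An agent of layer $j+1$ receives from its substitute group the same set $E$ that its parents would have sent. By (3), every edge of either kind joins compatible records, so no agent hears a message outside its recorded set. By (S2), it hears all messages in that set. It therefore sends its next recorded message, and the claim follows.

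Choose a record $\xi^*$ in a group of $C_m$. It has input 0, and it is an agent of both $\Gamma_{j_0}$ and $\Gamma_{j_1}$. Let $\mathcal H_0$ and $\mathcal H_1$ be its connected components in these two graphs. We check the four items of the theorem.

*Item 3.* The agent $\xi^*$ has the same initial state in both networks and hears the same sets at times $0,\dots,r-1$.

*Item 2.* All agents of $\Gamma_{j_0}$ have input 0. In $\Gamma_{j_1}$, following parents from $\xi^*$ leads by (S1) to layer $j_1+1<2L$, whose input is 1.

*Item 4.* Following parents from $\xi^*$ in $\Gamma_{j_0}$ leads to an agent adjacent to a whole substitute group. This group lies in $\mathcal H_0$, and it sends the constant set $E$.

*Item 1.* Choose one member of each substitute group. By following parents, every agent reaches one of these at most $2K$ agents within $m$ hops. A shortest path has at most $2m+1$ vertices in any ball of radius $m$. So each component has diameter less than

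$$
2K(2m+1)<16KL=K4^{K+2}.
$$

Finally, each layer has at most $K(K2^K)^r\le K4^{Kr}$ records. The number of agents is therefore at most $4LK\,4^{Kr}\le4^{K(r+2)}$. ∎

### B. Proof of Theorem 2

The bounds on the alphabet and the memory follow from the definitions. Note that $w\le R$. We use three timing facts.

**(T1)** An agent that is flagged at level $x$ at time $k$ keeps its level and flag until it rises. It reaches level $x+1$ by time $k+2x+w+1$, and exactly at that time if its timer is 0 at time $k$.

**(T2)** If an agent falls between times $k$ and $k+1$, with $k\ge2w$, then its level was constant and Calm held at all times $k-2w,\dots,k$.

**(T3)** Let $i,j$ be neighbors. Suppose that, at $2w$ consecutive times, $x^j$ is constant and $|x^i-x^j|\ge2$. Then $j$ receives an inconsistent message at one of these times.

Facts (T1) and (T2) follow directly from the rules. For (T3), observe that a newly entered level is held for at least $w$ steps. So $x^i$ is constant at $w$ consecutive times among the given ones, and $i$ then sends all its bits. The apparent level that $j$ assigns to these messages differs from $x^i$. It is therefore out of range or differs from $x^i$ in some bit.

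Call an edge *good* if the levels of its endpoints differ by at most one. Call it *safe* if the levels are equal, or if they differ by one and the upper endpoint is not flagged. Across a good edge, the apparent level is the true level.

**Step 1: An edge that is safe once remains good forever.** Consider one step from a safe edge.

If the levels are equal, neither endpoint can fall while the other is flagged. So the endpoints cannot move in opposite directions. If the levels differ by one, the upper endpoint cannot rise and the lower one cannot fall. In both cases, an agent that has just risen is not flagged.

After the step, the edge is therefore either safe or in the following situation: $x^i=x^j+1$, and $i$ has just become flagged, with timer 0. Suppose that this happens at time $k$, and write $x=x^i$.

By (T1), agent $i$ stays flagged at level $x$ through time $k+2x+w$. Agent $j$ cannot fall from level $x-1$ during this period. It is flagged at time $k$, or it satisfies Up and is flagged at time $k+1$. By (T1), it reaches level $x$ no later than

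$$
(k+1)+2(x-1)+w+1=k+2x+w .
$$

The edge is good until $j$ does so, and is then safe again.

**Step 2: Every edge becomes safe within $O(R^2)$ steps.** Consider an edge that has not yet been safe. Its endpoints cannot exchange their order. Such an exchange would require either equal levels, or a difference of one with the upper endpoint falling and hence not flagged. In both cases the edge would be safe.

Let $j$ be the lower endpoint, so that $x^j<R$. At each time, either the levels differ by at least two, or $j$ hears a flagged neighbor one level above. Together with (T3), this shows that any $2w$ consecutive times with $x^j$ constant include a time at which Up holds and Calm fails.

By (T2), agent $j$ does not fall after time $2w$. From then on, it cannot remain unflagged at $2w+1$ consecutive times. By (T1), it rises at least once every $O(R)$ steps. It can rise at most $R$ times, which proves the claim.

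**Step 3: Convergence.** By Steps 1 and 2, after $O(R^2)$ steps all edges are good forever, and no message is inconsistent. Put $\bar v=(\Delta+1)\bar u$.

An agent at a level $x\ge\bar v$ can now become flagged only because of a flagged neighbor at level $x+1$. No agent is flagged at level $R$. By (T1) and downward induction on $x$, after $O(R^2)$ further steps no agent at a level $x\ge\bar v$ is ever flagged.

From then on, no agent rises to a level above $\bar v$. If the highest level exceeds $\bar v$, every agent at that level applies rule 3 until it falls, which takes at most $2w+1$ steps. So after $O(Rw)$ further steps, all levels are at most $\bar v$ forever.

An agent with input $\bar u$ now never falls. It rises at least once every $O(R)$ steps until it reaches $\bar v$. All edges are good and the diameter is at most $\Delta$, so from then on every level lies in $[\bar v-\Delta,\bar v]$. Every output therefore equals $\bar u$. The total time is $O(R^2)=O(M^2\Delta^2)$. ∎

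## References

[1] D. Deplano, M. Franceschelli and A. Giua, "Dynamic max-consensus and size estimation of anonymous multi-agent networks," arXiv:2009.03858, 2020.

[2] M. Abdelrahim, J. M. Hendrickx and W. P. M. H. Heemels, "MAX-consensus in open multi-agent systems with gossip interactions," arXiv:1709.05793, 2017.

[3] D. Deplano, N. Bastianello, M. Franceschelli and K. H. Johansson, "A unified approach to solve the dynamic consensus on the average, maximum, and median values with linear convergence," *IEEE Conf. on Decision and Control*, 2023.

[4] A. Furchì, M. Lippi, A. Marino and A. Gasparri, "A distributed protocol for finite-time supremum or infimum dynamic consensus: The directed graph case," *Systems & Control Letters*, vol. 186, 105754, 2024.

[5] G. Parzych and J. J. Daymude, "Adaptive self-organization in anonymous dynamic networks," arXiv:2604.26931, 2026.

[6] J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis, "Distributed anonymous discrete function computation," arXiv:1004.2102, 2010.

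[7] G. Itkis and L. A. Levin, "Flat holonomies on automata networks," arXiv:cs/0512077.

[8] L. Blin, F. Petit and S. Tixeuil, "Deterministic synchronous self-stabilizing BFS construction with constant space complexity," arXiv:2505.06596, 2025.

[9] M. Feldmann, A. Khazraei and C. Scheideler, "Time- and space-optimal clock synchronization in the beeping model," arXiv:2005.07388, 2020.

[10] S. Dolev, M. G. Gouda and M. Schneider, "Memory requirements for silent stabilization," *Acta Informatica*, vol. 36, 1999.

[11] L. Blin, L. Feuilloley and G. Le Bouder, "Optimal space lower bound for deterministic self-stabilizing leader election algorithms," arXiv:1905.08563, 2019.

[12] B. Charron-Bost and L. Penet de Monterno, "Clock synchronization is almost impossible with bounded memory," arXiv:2411.10289, 2024.

[13] Y. Emek and E. Keren, "A thin self-stabilizing asynchronous unison algorithm with applications to fault tolerant biological networks," arXiv:2102.12787, 2021.

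[14] L. Blin, S. Gay and I. Ziccardi, "Informative trains: A memory-efficient journey to a self-stabilizing leader election algorithm in anonymous graphs," arXiv:2602.17541, 2026.

[15] M. Herlihy and N. Shavit, "The topological structure of asynchronous computability," *Journal of the ACM*, vol. 46, 1999.

[16] K. Baclawski and A. Björner, "Fixed points in partially ordered sets," *Advances in Mathematics*, vol. 31, 1979.

[17] D. Quillen, "Homotopy properties of the poset of nontrivial $p$-subgroups of a group," *Advances in Mathematics*, vol. 28, 1978.

[18] L. Hella et al., "Weak models of distributed computing, with connections to modal logic," *Distributed Computing*, vol. 28, 2015.
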